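\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\JT}{\boldsymbol{J}^T}
\newcommand{\Ja}{J_{\mathrm{ave}}}
\newcommand{\Jb}[1]{J_{\mathrm{ave},#1}}
\newcommand{\Jth}{J_{\mathrm{TH}}}

\begin{document}
\title{On the Equilibrium of Adaptive Packetized Links under Jamming: A Proof by One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firouzbakht, Noubir and Salehi solved a zero-sum game between an adaptive transmitter and a jammer with limited average power. Both players have finitely many actions. A packet is lost if the jamming exceeds its tolerance, and otherwise earns a positive payoff that strictly decreases with that tolerance. Their result gives the value and optimal strategies for every power budget, together with the exact threshold at which the value reaches the transmitter's lowest payoff. This paper derives the whole result from one telescoping sum. As an inequality, the sum is the transmitter's guarantee. Its equality case gives the jammer's power, and with it the value, the breakpoints and the threshold. No minimax theorem, linear programming duality or summation by parts is needed.
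\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{transmitter} that selects a rate for each packet trades throughput against robustness. A jammer can exploit this trade by varying its power at random. Firouzbakht, Noubir and Salehi \cite{FNS} determined exactly how much it gains. The equilibrium payoff is a piecewise linear function of the jammer's average power, and it reaches its minimum at a threshold strictly below the peak power. This threshold effect is one motivation for combining rate adaptation with frequency hopping \cite{HAK}.

Partial results for the Gaussian channel appeared in \cite{FNS12}. The general solution is Theorems 1--4 of \cite{FNS}, which contains the only proof of it that I know. That paper obtains an equilibrium from linear programming duality and shows separately that a threshold exists. It then solves the game at certain breakpoints, using undetermined coefficients and a summation by parts. A second construction treats the budgets between the breakpoints.

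The closest other arguments occur in robust pricing, where a price plays the role of a rate and a sale that of a delivered packet. Kos and Messner \cite{KM} and Carrasco \emph{et al.}\ \cite{Car} study a seller who knows only moments of the buyer's value; see also \cite[App.~F]{BT}, and \cite{Wang} for finite menus. Chen, Hu and Wang \cite{CHW} combine the minimax theorem with a geometric analysis of the adversary's problem. For finite menus with known mean and variance, van Eck, Kleer and van Leeuwaarden \cite[Sec.~3]{EKL} compute the moments of an equal-revenue distribution, and then match the resulting bound with a dual feasible solution.

The strategies used below are those of \cite{FNS}. Two devices are familiar from pricing: a truncated equal-revenue distribution indexed by the payoff it concedes, and a randomization whose payoff is the positive part of an affine function. The underlying principle is complementary slackness. The contribution here is a shorter route through these ingredients:
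\begin{itemize}
\item The jammer's power is never summed directly. It is read from the equality case of the transmitter's bound, so the two bounds agree without a second calculation.
\item One argument covers the breakpoints and the intervals between them. Existence of an equilibrium, the order of the breakpoints and the exact threshold all follow from it.
\item The same equality case shows that the jammer's optimal strategy is unique for budgets up to the threshold.
\end{itemize}

Sections \ref{sec:system} and \ref{sec:model} recall the model. The entire proof is in Sections \ref{sec:char} and \ref{sec:analysis}, and it uses no outside result. Section \ref{sec:awgn} applies it to the Gaussian channel, and Section \ref{sec:end} concludes.

\section{System Model and Problem Statement}
\label{sec:system}
Fix $n\ge1$ (written $N_T$ in \cite{FNS}) and numbers
\[
0=J_0<\dots<J_n=J_{\max},\qquad Z_0>\dots>Z_n>0 .
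\]
For each packet the transmitter selects a mode $i\in\{0,\dots,n\}$, and the jammer independently selects a power $J_j$. The packet earns $Z_i$ if $j\le i$ and nothing otherwise. The jammer's mean power may not exceed a budget $\Ja\ge0$. The problem is to find the equilibrium payoff and strategies for every budget.

\section{Game Model}
\label{sec:model}
\subsection{The Mixed-Strategy Sets}
The transmitter and the jammer choose probability vectors $\bx$ and $\by$ on $\{0,\dots,n\}$. The mean power of $\by$ is $\JT\by=\sum_jJ_jy_j$, and $\by$ is \emph{feasible} if $\JT\by\le\Ja$.

\subsection{The Payoff}
The transmitter maximizes, and the jammer minimizes,
\[
Z(\bx,\by)=\sum_{0\le j\le i\le n}x_iZ_iy_j .
\]
A pair $(\bx^*,\by^*)$ with $\by^*$ feasible is a Nash equilibrium (NE) with value $v$ if
\[
Z(\bx,\by^*)\le v\le Z(\bx^*,\by)
\]
for all $\bx$ and all feasible $\by$. Its two strategies are then called \emph{optimal}. Theorems 1--4 of \cite{FNS} are stated for this square game. For completeness, the Appendix reduces to it the case in which the players have different sets of levels.

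\section{Game Characterization}
\label{sec:char}
This section gives each player a family of strategies and records what they guarantee.

\subsection{The Jammer's Guarantee}
For $Z_n\le v\le Z_0$, define $\by^v$ by its partial sums:
\begin{equation}\label{eq:y}
y^v_0+\dots+y^v_i=\min\{1,\,v/Z_i\},\qquad 0\le i\le n .
\end{equation}
These are positive, nondecreasing and end at $1$, so $\by^v$ is a probability vector. Mode $i$ earns $\min\{Z_i,v\}$ against it. Hence
\begin{equation}\label{eq:upper}
Z(\bx,\by^v)\le v\quad\text{for every }\bx,
\end{equation}
with equality if $\bx$ uses only modes with $Z_i\ge v$.

Denote the mean power of $\by^{Z_m}$ by $\Jb{m}$, for $0\le m\le n$. Written out, this is the breakpoint defined in \cite{FNS}:
\begin{equation}\label{eq:break}
\Jb{m}=Z_m\sum_{j=1}^m\bigl(Z_j^{-1}-Z_{j-1}^{-1}\bigr)J_j .
\end{equation}
Put $\Jth=\Jb{n}$.

\subsection{The Transmitter's Guarantee}
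For $0\le m<n$, let $\bx^m$ use only the modes $0,\dots,m$, with probabilities
\begin{equation}\label{eq:x}
x^m_i=\frac{J_{i+1}-J_i}{S_mZ_i},
\end{equation}
where $S_m>0$ is the normalizing constant. Against the power $J_j$, its payoff multiplied by $S_m$ is
\[
\sum_{j\le i\le m}(J_{i+1}-J_i)=\max\{J_{m+1}-J_j,\,0\}.
\]
Averaging over $j$ gives
\begin{equation}\label{eq:lower}
S_m\,Z(\bx^m,\by)\ge J_{m+1}-\JT\by\quad\text{for every }\by,
\end{equation}
with equality exactly when $\by$ uses no power above $J_{m+1}$.

\section{Game Analysis}
\label{sec:analysis}
Let $0\le m<n$ and $Z_{m+1}\le v\le Z_m$. Then $\bx^m$ uses only modes with $Z_i\ge v$, and by \eqref{eq:y}, $\by^v$ uses no power above $J_{m+1}$. So the pair $(\bx^m,\by^v)$ gives equality in both \eqref{eq:upper} and \eqref{eq:lower}, and therefore
\begin{equation}\label{eq:key}
\boxed{\ \JT\by^v=J_{m+1}-S_mv.\ }
\end{equation}
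The solution on both sides of the threshold follows from this equation.

\subsection{Optimal Mixed-Strategies for $\Ja\le\Jth$}
\begin{theorem}\label{thm:weak}
In the game of Section \ref{sec:model},
\[
0=\Jb{0}<\Jb{1}<\dots<\Jb{n}=\Jth<J_{\max}.
\]
If $\Jb{m}\le\Ja\le\Jb{m+1}$ with $0\le m<n$, then $(\bx^m,\by^v)$ is a NE with value $v$, where
\begin{equation}\label{eq:value}
v=\frac{J_{m+1}-\Ja}{S_m},\qquad S_m=\frac{J_{m+1}-\Jb{m}}{Z_m}.
\end{equation}
\end{theorem}
\begin{proof}
Let $v$ fall from $Z_m$ to $Z_{m+1}$. By \eqref{eq:key}, the mean power of $\by^v$ rises strictly and linearly from $\Jb{m}$ to $\Jb{m+1}$, and it stays below $J_{m+1}$. This proves the ordering, and provides a $v$ with $\JT\by^v=\Ja$. Equation \eqref{eq:key} at this $v$ and at $Z_m$ gives the two formulas in \eqref{eq:value}. Finally, \eqref{eq:upper} and \eqref{eq:lower} give, for all $\bx$ and all feasible $\by$,
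\[
Z(\bx,\by^v)\le v=\frac{J_{m+1}-\Ja}{S_m}\le Z(\bx^m,\by).\qedhere
\]
\end{proof}

\subsection{Optimal Mixed-Strategies for $\Ja\ge\Jth$}
\begin{theorem}\label{thm:strong}
In the same game, if $\Ja\ge\Jth$, then the pure mode $n$ and $\by^{Z_n}$ form a NE with value $Z_n$. Every $\by$ that holds all modes to at most $Z_n$ has $\JT\by\ge\Jth$. Thus $\Jth$ is the least budget with value $Z_n$, and $\by^{Z_n}$ enforces that value with the least mean power.
\end{theorem}
\begin{proof}
Mode $n$ always earns $Z_n$. The strategy $\by^{Z_n}$ is feasible and concedes at most $Z_n$ by \eqref{eq:upper}. If $\by$ concedes at most $Z_n$, then \eqref{eq:lower} and \eqref{eq:key} with $m=n-1$ give
\[
\JT\by\ge J_n-S_{n-1}Z_n=\Jth.\qedhere
\]
\end{proof}

\subsection{Summary of the Results}
The proof is now complete. To compare the formulas with those of \cite{FNS}, substitute \eqref{eq:value} in \eqref{eq:x} and take differences in \eqref{eq:y}. In the range of Theorem \ref{thm:weak},
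\begin{align*}
v&=\frac{J_{m+1}-\Ja}{J_{m+1}-\Jb{m}}\,Z_m,\\
x^*_i&=\frac{Z_m}{J_{m+1}-\Jb{m}}\,\frac{J_{i+1}-J_i}{Z_i}\quad(0\le i\le m),\\
y^*_0&=\frac{v}{Z_0},\qquad y^*_j=\frac{v}{Z_j}-\frac{v}{Z_{j-1}}\quad(1\le j\le m),\\
y^*_{m+1}&=1-\frac{v}{Z_m}=\frac{\Ja-\Jb{m}}{J_{m+1}-\Jb{m}},
\end{align*}
and all other entries are zero. This is Theorem 3 of \cite{FNS}, and at $\Ja=\Jb{m}$ it is Theorem 2 there. Theorem \ref{thm:strong} above, with $0<\Jth<J_{\max}$, gives their Theorems 1 and 4. A NE has been exhibited for every budget, which is their Lemma 2.

The equality case also yields uniqueness. In the range of Theorem \ref{thm:weak}, let $\by$ be any optimal jamming strategy. No mode earns more than $v$ against it, while \eqref{eq:lower} and feasibility give $Z(\bx^m,\by)\ge v$. So each mode $i\le m$ earns exactly $v$, and \eqref{eq:lower} is an equality. These two facts force the partial sums \eqref{eq:y}, and hence $\by=\by^v$.

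\section{Special Case: AWGN Channel Capacity as the Utility Function}
\label{sec:awgn}
Let the signal power $P_T$ and the noise power $N$ be positive. Take equally spaced levels $J_i=iJ_{\max}/n$ and payoffs $Z_i=R_i=R(J_i)$, where
\[
R(J)=\tfrac12\ln\Bigl(1+\frac{P_T}{N+J}\Bigr).
\]
Then $S_m=(J_{\max}/n)\sum_{i\le m}R_i^{-1}$. In the range of Theorem \ref{thm:weak} the value is therefore
\[
v=\frac{m+1-n\Ja/J_{\max}}{\sum_{i\le m}R_i^{-1}} .
\]

With $\rho=R_n/R_0$, the bound
\begin{equation}\label{eq:bound}
\Jth\le\frac{n+1}{2n}\,(1-\rho)\,J_{\max}
\end{equation}
is proved in \cite[Sec.~VI-B and App.~A]{FNS} by repeated differentiation. It also follows from the classical integral for the logarithmic mean, which here reads
\[
\frac1{R(J)}=\frac2{P_T}\int_0^1(N+J)^{1-s}(N+J+P_T)^s\,ds .
\]
Weighted geometric means are concave, so $1/R$ is concave, and
\[
R_n/R_i\ge\rho+(1-\rho)\,i/n .
\]
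The right side is the $i$th partial sum of the semi-uniform strategy of \cite{FNS12,FNS}, which puts mass $\rho$ on $J_0$ and $(1-\rho)/n$ on each other level. That strategy thus holds all modes to at most $R_n$. Its mean power is the right side of \eqref{eq:bound}, so Theorem \ref{thm:strong} gives the bound.

\section{Conclusion}
\label{sec:end}
The solution of the finite jamming game of \cite{FNS} rests on the two guarantees \eqref{eq:upper} and \eqref{eq:lower}. The first is immediate from a definition, and the second is a telescoping sum. They are tight at the same pair of strategies, and the resulting linear equation \eqref{eq:key} determines the value, the breakpoints and the threshold.

\appendix[Different Sets of Levels]
Let the jamming powers $\mathcal J$ and the transmitter's tolerances $\mathcal T$ be finite subsets of $[0,J_{\max}]$, each containing both endpoints. Against power $a$, tolerance $t$ earns $z(t)$ if $a\le t$ and nothing otherwise, where $z$ is positive and strictly decreasing. The following is the dominance argument of \cite[Lemma 1]{FNS12}, written for arbitrary levels.

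For $a\in\mathcal J$, let $\tau(a)$ be the least $t\in\mathcal T$ with $t\ge a$. Let $0=t_0<\dots<t_n=J_{\max}$ be the values of $\tau$. Put $Z_i=z(t_i)$, and let $J_i$ be the least $a$ with $\tau(a)=t_i$. Since $\tau$ is nondecreasing, $0=J_0<\dots<J_n\le J_{\max}$.

For $t\in\mathcal T$, the conditions $a\le t$ and $\tau(a)\le t$ are equivalent. This has three consequences. First, the actions $t_i$ and $J_j$ form the game of Section \ref{sec:model}, with $J_n$ as peak power. Second, a power $a$ with $\tau(a)=t_j$ has the same effect as $J_j$ and costs at least as much. Third, a tolerance $t$ survives the same powers as the largest $t_i\le t$ and earns no more. Any feasible deviation in the full game can therefore be replaced by one in the square game that is feasible and at least as good. Hence every NE of the square game is a NE of the full game, with the same value.

\end{document}
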